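# Optimal Excess Risk Bounds for Transductive Learning by Leave-One-Out Regret and Their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local complexity bounds control the transductive excess risk by a fixed point plus $x/\min\{u,m\}$, with probability at least $1-e^{-x}$, where $m$ and $u$ are the training and test sizes. For bounded exp-concave losses, we determine the smallest quantity that can take the place of the fixed point: it is the minimax leave-one-out regret. We show that any leave-one-out guarantee yields a learner with the same rate in high probability, for any split sizes and against the best predictor on the test set. The function class is arbitrary. No Bernstein condition, uniform convergence, or bound on the losses of its members is needed. We give two applications: (1) transductive kernel regression attains the local complexity rate with an absolute constant, and (2) linear regression with bounded responses and arbitrary design has excess risk $O((d+x)/\min\{u,m\})$. The inductive form of the second result removes the logarithmic factor from the known distribution-free bound.

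## 1 Introduction

A transductive learner receives the labels of $m$ points drawn without replacement from a fixed sample, and predicts the remaining $u$ labels. Local Rademacher complexity [3] was carried to this setting in [12]. Transductive Local Complexity (TLC) [17] and its refinement [18] show that, with high probability, the empirical risk minimizer satisfies
$$\textsf{Excess Risk}\ \lesssim\ \textsf{Fixed Point of a Localized Process}+\frac{x}{\min\{u,m\}}. \tag{1.1}$$
The bound in [17] has an extra logarithm in the last term, which [18] removes. Both require a Bernstein condition and a uniform bound on the losses of the class. The first requirement fails for general nonconvex classes. The second already fails for linear functions.

This leaves a basic question: for a given class, what is the smallest first term with which *some* learner satisfies (1.1)? For bounded exp-concave losses, Theorem 4.1 gives
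$$\textsf{Excess Risk}\ \lesssim\ \textsf{Minimax Leave-One-Out Regret}+\frac{1+x}{\min\{u,m\}}, \tag{1.2}$$
and Corollary 4.3 shows that the first term cannot be improved for balanced splits. A leave-one-out (LOO) bound only concerns the expected loss on a single test point. Thus (1.2) says that fast transductive rates in expectation can always be attained in deviation.

Conversions from LOO bounds were known for realizable problems [1], and for agnostic problems with the slow deviation term $\sqrt{x/m}$ [4]. Fast agnostic rates pose a different difficulty. Optimal rules often predict outside the class, so their excess loss can have small mean and large variance. For example, the progressive mixture [2] and the Forster–Warmuth predictor [6, 10] are optimal in expectation and suboptimal in deviation. The known remedies either use uniform convergence [2, 9, 10] or start from online regret bounds for modified losses [8]. For linear regression, both routes lose a logarithmic factor. To our knowledge, no general conversion at the fast rate was known.

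Our learners are improper, and we make no claim of computational efficiency.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, and $C$ denotes an absolute constant. $\mathrm{KL}$ is relative entropy and $I$ is mutual information. For nonnegative measures on a finite set, $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. Unmarked norms are Euclidean.

## 2 Problem Setup of Transductive Learning

The full sample is $(\mathbf x_i,y_i)_{i\in[n]}$ with $n=m+u$. All features are known, and the labeling $y$ is arbitrary. The test set $Z\subseteq[n]$ is uniform among sets of size $u$, and the learner sees the labels outside $Z$. We put $N=\min\{u,m\}$ and $\mathcal L_u(h)=u^{-1}\sum_{i\in Z}h(i)$.

**Assumption 1.** Predictions lie in a compact convex subset $\mathcal A$ of a Euclidean space. For every label $y$, the loss $\ell(\cdot,y):\mathcal A\to[0,1]$ is continuous and $e^{-\eta\ell(\cdot,y)}$ is concave, where $0<\eta\le1$.

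Such losses are convex. After rescaling, they include all strongly convex Lipschitz losses. The loss $(a-y)^2/4$ on $[-1,1]$ satisfies the assumption with $\eta=1/2$.

For a predictor $g$ with values in $\mathcal A$, we write $\ell_g(i)=\ell(g(i),y_i)$. The class $\mathcal F$ is any family of comparators with losses $\ell_f(i)\in[0,\infty)$, which depend on the labels. Its members need not take values in $\mathcal A$. As in [17], the excess risk is measured against the test oracle:
$$\mathcal E(\hat f)=\mathcal L_u(\ell_{\hat f})-\inf_{f\in\mathcal F}\mathcal L_u(\ell_f).$$

## 3 Summary of Main Results

### 3.1 Basic Definitions

**Definition 3.1 (LOO regret).** A *LOO rule* on $W\subseteq[n]$ assigns to each $i\in W$ a prediction $A_W(i)\in\mathcal A$ that uses only the labels on $W\setminus\{i\}$. We say that $\mathcal F$ has *LOO regret* $\varepsilon:\mathcal F\to[0,\infty)$ *at size $t$* if every $W$ of size $t$ has a LOO rule with
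$$\frac1{|W|}\sum_{i\in W}\big(\ell(A_W(i),y_i)-\ell_f(i)\big)\le\varepsilon(f)\qquad\text{for all }y\text{ and }f. \tag{3.1}$$

The same regret is then available at every larger size. To see this, average $A_V(i)$ over the $t$-subsets $V\ni i$ of $W$ and use convexity.

**Definition 3.2 (Reweighted regret).** For $b\ge1$ and $X\in(-\infty,1]^W$, let
$$\Phi_b(X)=\max_{w\in[0,2]^W}\big\{\langle w,X\rangle-b\|w-1\|^2\big\}=\sum_{i\in W}\varphi_b(X_i).$$
Here $\varphi_b(z)=z+z^2/(4b)$ for $z\ge-2b$, and $\varphi_b(z)=-b$ otherwise.

We always have $\Phi_b(X)\ge\sum_iX_i$. If $|X_i|\le1$ for all $i$, the maximum is unchanged when $w$ ranges over $\mathbb R^W$. Throughout, $\kappa_0=6/\eta$ and $\kappa=105/\eta$.

### 3.2 Main Results

Theorem 4.1 proves (1.2), and Corollary 4.3 proves its optimality. Theorem 4.2 treats a comparator fixed before the split, for which the complexity term depends on $m$ alone. Section 6 applies these results to kernel, linear and sparse regression.

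## 4 Excess Risk Bounds for Generic Transductive Learning

Assumption 1 is in force throughout Sections 4 and 5.

**Theorem 4.1.** Suppose $\mathcal F$ has LOO regret $\varepsilon$ at some size $t\le N/256$. Then there is a deterministic learner $\hat f$ such that, for every labeling and every $x>0$, with probability at least $1-e^{-x}$,
$$\mathcal L_u(\ell_{\hat f})\le\inf_{f\in\mathcal F}\big\{\mathcal L_u(\ell_f)+8\varepsilon(f)\big\}+\frac{C_0(1+x)}{\eta N}. \tag{4.1}$$
Here $C_0$ is an absolute constant, and the learner does not depend on $x$.

**Theorem 4.2.** Suppose $\mathcal F$ has LOO regret $\varepsilon$ at some size $t\le m/16$. Then there is a deterministic learner $\hat f$ such that, for every labeling, every fixed $f\in\mathcal F$ and every $x>0$, with probability at least $1-e^{-x}$,
$$\mathcal L_u(\ell_{\hat f})\le\mathcal L_u(\ell_f)+2\varepsilon(f)+\frac8m+\kappa x\Big(\frac1u+\frac3m\Big). \tag{4.2}$$

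Now fix a class $\mathcal F$ on a feature space. Let $\varepsilon^*_t$ be the infimum of the constants that are a LOO regret at size $t$ on every full sample. Let $r^*_N$ be the infimum of the $r\ge0$ with the following property: on every full sample with $m=u=N$, some learner satisfies
$$\Pr\big[\mathcal E>r+C_0(1+x)/(\eta N)\big]\le e^{-x}\quad\text{for all labelings and all }x>0.$$

**Corollary 4.3 (The optimal fixed point).** For $N\ge256$,
$$\varepsilon^*_{2N}-\frac{2C_0}{\eta N}\ \le\ r^*_N\ \le\ 8\,\varepsilon^*_{\lfloor N/256\rfloor}.$$

*Proof.* The upper bound is Theorem 4.1. Conversely, a learner that attains $r$ has $\mathbb E\mathcal E\le r+2C_0/(\eta N)$. On a sample of size $2N$, predict at $i$ by averaging this learner over the splits with $i\in Z$. By convexity, the average loss of this LOO rule is at most $\mathbb E\mathcal L_u(\ell_{\hat f})\le\mathbb E\mathcal L_u(\ell_f)+\mathbb E\mathcal E$ for every $f$. This is (3.1). ∎

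**Roadmap of the Proof of Theorem 4.1.** The proof has three steps.

1. Any LOO bound improves to a bound on the reweighted regret. Weights close to $1$ can be implemented by random deletions that reveal little about the labels.
2. A change of measure on the split acts as such a reweighting, at a cost bounded by its relative entropy. This gives Theorem 4.2.
3. The test oracle depends on the split, so the second step does not cover it. We draw three splits, each with a subset of its test points that lies in the training sets of the other two. A linear identity then shows that the learner is unlikely to fail on all three.

## 5 Proofs

### 5.1 The Value of Side Information

The following lemma combines the central condition for exp-concave losses [5] with the chain rule argument for Bayes risks [15, 16].

Let $|W|\ge3$ and $k=\lfloor(|W|-1)/2\rfloor$. Let $\theta$ be a finitely valued random variable that determines a labeling $y$ and weights $w\in[0,2]^W$. Let $(i_0,i_1,\dots)$ be an independent uniform ordering of $W$. Put $O_j=(i_j,y_{i_j})$ and $v=\mathbb E(w_{i_0}-1)^2$.

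**Lemma 5.1.** Let $\xi$ be finitely valued, and suppose its law given $\theta$ and the ordering depends only on $(\theta,i_1,\dots,i_k)$. Let $a\in\mathcal A$ be a function of $(\xi,O_1,\dots,O_k,i_0)$. Put $J=I(\xi;O_1,\dots,O_{2k})$. Then some LOO rule $A$ on $W$ satisfies
$$\mathbb E\,w_{i_0}\big(\ell(A(i_0),y_{i_0})-\ell(a,y_{i_0})\big)\le\frac{3v}{2\eta}+\frac{2J}{\eta k}.$$

*Proof.* By the chain rule, some $s\in\{k,\dots,2k-1\}$ has $I(\xi;O_{s+1}\mid O_1,\dots,O_s)\le J/k$. By exchangeability, $O_{s+1}$ may be replaced here by $O_0$.

Let $h$ minimize the conditional expected loss on $y_{i_0}$ given $(O_1,\dots,O_s,i_0)$. Let $h^+$ do the same when $\xi$ is also given. Put
$$G_1=\ell(a,y_{i_0})-\ell(h^+,y_{i_0}),\qquad G_2=\ell(h,y_{i_0})-\ell(h^+,y_{i_0}).$$
Applying Lemma A.1 conditionally gives $\mathbb EG_j\ge\frac\eta3\mathbb EG_j^2$ for $j=1,2$, and
$$\mathbb EG_2\le\eta^{-1}I(\xi;y_{i_0}\mid O_1,\dots,O_s,i_0)\le J/(\eta k).$$
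Moreover,
$$|\mathbb E(w_{i_0}-1)G_j|\le\frac\eta3\mathbb EG_j^2+\frac{3v}{4\eta}\le\mathbb EG_j+\frac{3v}{4\eta}.$$
Hence $\mathbb E\,w_{i_0}(G_2-G_1)\le2\mathbb EG_2+3v/(2\eta)$.

Let $A(i)$ be the average of $h$ over the orderings with $i_0=i$. This is a LOO rule. Since $w\ge0$ and the loss is convex, replacing $h$ by $A(i_0)$ does not increase the weighted expected loss. ∎

### 5.2 LOO Bounds Survive Reweighting

For a LOO rule $A_W$, write $X^f_W=(\ell(A_W(i),y_i)-\ell_f(i))_{i\in W}$. Let $\Pi$ be a finitely supported distribution on comparators. We call the rule *$(\Pi,\beta)$-robust* if, for every $y$ and every distribution $\rho\ll\Pi$,
$$\mathbb E_{f\sim\rho}\Phi_{\kappa_0}(X^f_W)\le\beta|W|+4+\frac8\eta\mathrm{KL}(\rho\|\Pi). \tag{5.1}$$

**Lemma 5.2.**

(a) If $\mathcal F$ has LOO regret $\varepsilon$ at size $t$ and $|W|\ge8t$, then a single rule on $W$ is $(\delta_f,2\varepsilon(f))$-robust for all $f\in\mathcal F$.

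(b) If $\Pi$ is a distribution on a finite family of fixed predictors with values in $\mathcal A$, and $|W|\ge3$, then some rule on $W$ is $(\Pi,0)$-robust.

*Proof.* The rules form a product of copies of $\mathcal A$, which is compact and convex. Once the weights in $\Phi_{\kappa_0}$ are fixed, each required inequality is a convex continuous constraint on finitely many coordinates. By compactness, it suffices to satisfy any finite set of constraints. By the minimax theorem, it then suffices to satisfy any given average of them.

(a) The average is over a random $\theta=(y,f,w)$. Given $\theta$ and the ordering, draw independent bits $\xi_j\sim\mathrm{Bernoulli}(w_{i_j}/2)$ for $0\le j\le k$. Put $V=\{i_j:\xi_j=1\}$. Use rules satisfying (3.1) on sets of size at least $t$, and a fixed prediction on smaller sets. Then
$$\sum_{i\in V}\big(\ell(A_V(i),y_i)-\ell_f(i)\big)\le(k+1)\varepsilon(f)+t\,\mathbf 1\{|V|<t\}. \tag{5.2}$$
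We have $k+1\ge|W|/2\ge4t$ and
$$\mathbb E\Big(|V|-\frac{k+1}2\Big)^2\le\frac{k+1}4+\frac{(k+1)^2v}4.$$
Markov's inequality therefore gives $\Pr[|V|<t]\le4/(k+1)+4v$.

Let $a=A_{V\cup\{i_0\}}(i_0)$, which does not depend on $\xi_0$. By exchangeability, the left side of (5.2) has mean $\frac{k+1}2\mathbb E\,w_{i_0}(\ell(a,y_{i_0})-\ell_f(i_0))$. Hence
$$\mathbb E\,w_{i_0}\big(\ell(a,y_{i_0})-\ell_f(i_0)\big)\le2\mathbb E\varepsilon(f)+4/|W|+2v. \tag{5.3}$$

Apply Lemma 5.1 with $\xi=(\xi_1,\dots,\xi_k)$. Since $\mathrm{KL}(\mathrm{Bernoulli}(w/2)\|\mathrm{Bernoulli}(1/2))\le(w-1)^2$, we have $J\le kv$. Add the resulting bound to (5.3) and multiply by $|W|$. As $2+7/(2\eta)\le\kappa_0$, the rule from Lemma 5.1 satisfies
$$\mathbb E\langle w,X^f_W\rangle\le2|W|\,\mathbb E\varepsilon(f)+4+\kappa_0\mathbb E\|w-1\|^2.$$
This is the averaged constraint.

(b) A constraint consists of $y$, $\rho$, and one weight vector $w^g$ for each predictor $g$. Draw a constraint, then draw $g\sim\rho$, and put $w=w^g$. Apply Lemma 5.1 with $\xi=g$ and $a=g(i_0)$. Here $J\le\mathbb E\,\mathrm{KL}(\rho\|\Pi)$ and $|W|/k\le4$. Multiplying by $|W|$ gives the averaged constraint. ∎

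### 5.3 From Reweighting to a Random Split

Suppose LOO rules $A_W$ are given for all $|W|\ge L$. For a set $U$ of size $M\ge2L$ and $i\notin U$, define
$$B_U(i)=\mathbb E\,A_{S\cup\{i\}}(i), \tag{5.4}$$
where $s$ is uniform on $\{\lfloor M/2\rfloor,\dots,M-1\}$ and $S$ is a uniform $s$-subset of $U$. This is a symmetrized form of the averaging over prefixes in [1]. It uses only the labels on $U$.

**Lemma 5.3.** Fix $y$ and $P\subseteq[n]$. Suppose the rules on the subsets of $P$ are $(\Pi,\beta)$-robust. Let $U,T\subseteq P$ be uniformly random disjoint sets of fixed sizes, with $|U|=M\ge2L$, and put $\gamma=|T|/M$. Let $f\sim\Pi$ be independent of them. Then, with probability at least $1-e^{-x}$,
$$\Phi_\kappa\big((\ell_{B_U}-\ell_f)|_T\big)\le\beta|T|+8\gamma+\kappa(1+3\gamma)x. \tag{5.5}$$

*Proof.* We may assume that $T$ is nonempty.

**Step 1: Unbounded weights.** For $X\in(-\infty,1]^V$, numbers $a_i\ge0$ and $c\ge0$, we claim that
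$$\sum_ia_iX_i\le c\,\Phi_{\kappa_0}(X)+\frac{35}\eta\sum_i(\sqrt{a_i}-\sqrt c)^2. \tag{5.6}$$
The case $c=0$ follows from $X_i\le1$. Otherwise we may scale so that $c=1$, and use the weights $\min\{a_i,2\}$. Coordinate $i$ then costs $\kappa_0(a_i-1)^2$ if $a_i\le2$. If $a_i>2$, it costs at most $\kappa_0+a_i-2\le\kappa_0(a_i-1)$. Both costs are at most $\kappa_0(1+\sqrt2)^2(\sqrt{a_i}-1)^2$, which proves (5.6).

**Step 2: Change of measure.** Suppose (5.5) fails with probability $p>0$. Let $Q$ be the law of $(f,U,T)$ conditioned on failure. Its relative entropy with respect to the original law is $D=\log(1/p)$. All expectations below are under $Q$. Let $w\in[0,2]^T$ attain the maximum on the left of (5.5). Let $D_f$ be the relative entropy of $(U,T)$ given $f$, so that $\mathbb ED_f\le D$.

Condition on $f$, fix $s$, and let $S$ be a uniform $s$-subset of $U$. Define three laws of a pair $(S,i)$:

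- under $\mu_0$, the point $i$ is uniform in $T$;
- under $\mu_1$, it is uniform in $P\setminus S$;
- under $\mu_2$, it is uniform in $U\setminus S$.

Let $\mu$ be $\mu_0$ weighted by $\mathbb E[w_i\mid f,S,i]$.

Under $\mu_2$, the point $i$ is uniform in $V=S\cup\{i\}$ given $V$. Apply (5.6) to each $V$, with $a_i=\mu(V\setminus\{i\},i)$ and $c=\mu_2(V\setminus\{i\},i)$. Summing over $V$ gives
$$\sum_{S,i}\mu(S,i)X^f_{S\cup\{i\}}(i)\le\frac{\mathbb E_{\mu_2}\Phi_{\kappa_0}(X^f_V)}{s+1}+\frac{35}\eta H^2(\mu,\mu_2). \tag{5.7}$$

**Step 3: The Hellinger term.** Let $D_{f,s}$ be the relative entropy of $S$ given $f$ with respect to the uniform law on $s$-subsets of $P$. Then
$$H^2(\mu,\mu_0)\le\frac{\mathbb E[\|w-1\|^2\mid f]}{|T|},\qquad H^2(\mu_0,\mu_1)\le\frac{D_f}{|T|},\qquad H^2(\mu_2,\mu_1)\le D_{f,s+1}-D_{f,s}.$$
The first bound follows from $(\sqrt z-1)^2\le(z-1)^2$ and Jensen's inequality. The second follows from $H^2\le\mathrm{KL}$ and Lemma A.2, applied to $T$ given $S$. The third follows from $H^2\le\mathrm{KL}$ and the identity $\mathrm{KL}(\mu_2\|\mu_1)=D_{f,s+1}-D_{f,s}$.

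The third bound telescopes, and its average over $s$ is at most $2D_f/M$. By the triangle inequality for $H$, the average of $H^2(\mu,\mu_2)$ over $f$ and $s$ is at most
$$\frac3{|T|}\Big(\mathbb E\|w-1\|^2+(1+2\gamma)D\Big).$$

**Step 4: Conclusion.** Apply (5.1) with $\rho$ equal to the law of $f$ given $V$. Since $\mathbb E\,\mathrm{KL}(\rho\|\Pi)\le D$ and $s+1\ge M/2$, the first term on the right of (5.7) has mean at most $\beta+(8+16D/\eta)/M$.

Average (5.7) over $f$ and $s$, and multiply by $|T|$. Convexity of the loss gives
$$\mathbb E\langle w,\ell_{B_U}-\ell_f\rangle-\kappa\,\mathbb E\|w-1\|^2\le\beta|T|+8\gamma+\kappa(1+3\gamma)D.$$
By the definition of $Q$, the left side exceeds the right side of (5.5). Hence $D>x$, that is, $p<e^{-x}$. ∎

**Proof of Theorem 4.2.** Use the rules of Lemma 5.2(a), and let $\hat f=B_{[n]\setminus Z}$. Apply Lemma 5.3 with $\Pi=\delta_f$, $\beta=2\varepsilon(f)$ and $T=Z$, and divide by $u$. ∎

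### 5.4 Proof of Theorem 4.1

We first show that a large regret remains visible on a random subset, after reweighting.

**Lemma 5.4.** Fix $X\in(-\infty,1]^T$ and $b\ge1$. Let $T_0$ contain each point of $T$ independently with probability $1/4$. Then, with probability at least $1-e^{-x}$,
$$\Phi_b(X|_{T_0})\ge\frac14\sum_{i\in T}X_i-4bx.$$

*Proof.* Put $\lambda=1/(4b)$. We claim that $e^{-\lambda\varphi_b(z)}\le1-\lambda z$ for all $z\le1$.

For $z<-2b$, the left side is $e^{1/4}<3/2$. For $-2b\le z\le1$, we have
$$e^{-\lambda\varphi_b(z)}\le1-\lambda\varphi_b(z)+\lambda^2z^2=1-\lambda z.$$
For $z\le0$, this uses $|\varphi_b(z)|\le|z|$ and $e^a\le1+a+a^2$ on $[0,1]$. For $z\ge0$, it uses $\varphi_b(z)\le5z/4$ and $e^{-a}\le1-a+a^2/2$.

Independence now gives $\mathbb Ee^{-\lambda\Phi_b(X|_{T_0})}\le\exp(-\frac\lambda4\sum_iX_i)$. Markov's inequality finishes the proof. ∎

**The learner.** Put $N'=\lfloor N/2\rfloor$ and $M=\lfloor N'/8\rfloor$. Then $M\ge16t$ and $N'\le9M$. For $|U|=M$, let $g_U$ be the predictor (5.4) built from the rules of Lemma 5.2(a).

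Let $S$ and $U_0$ be disjoint labeled sets of size $N'$. Let $\Pi_S$ be the law of $g_U$ for a uniform $M$-subset $U$ of $S$. Given the labels on $S$, these are fixed predictors on $[n]\setminus S$. Lemma 5.2(b) provides $(\Pi_S,0)$-robust rules on the subsets of $[n]\setminus S$. Let $h_{S,U_0}$ be the predictor (5.4) built from these rules and the set $U_0$.

The learner $\hat f$ is the average of $h_{S,U_0}$ over all such pairs inside the training set.

**Step 1: Three splits.** For uniformly random disjoint sets $S,U_0,T\subseteq[n]$ of size $N'$, define
$$\Gamma=\sup_{f\in\mathcal F}\Big\{\sum_{i\in T}\big(\ell_{h_{S,U_0}}(i)-\ell_f(i)\big)-8N'\varepsilon(f)\Big\}.$$
We will prove that, for all $z>0$,
$$p:=\Pr[\Gamma>320+288\kappa z]\le3e^{-z/3}. \tag{5.8}$$
Since $\Gamma\le N'$, we may assume $z\le N'/32$.

Choose $3N'$ distinct indices uniformly at random, and arrange them uniformly into a set $U_0$ and $N'$ ordered pairs. For each $j=1,2,3$, independently toss one fair coin per pair, sending one point to $S_j$ and the other to $T_j$. Each triple $(S_j,U_0,T_j)$ has the law of $(S,U_0,T)$.

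Say that split $j$ *fails* if the event in (5.8) holds for it. The three failures are independent given the arrangement. By Jensen's inequality, all three occur with probability at least $p^3$.

Write $h_j=h_{S_j,U_0}$. Choose $f_j\in\mathcal F$ as a function of $(S_j,U_0,T_j)$ that witnesses the failure whenever split $j$ fails. For $\{j,k,l\}=\{1,2,3\}$, put
$$T_0=T_1\cap T_2\cap T_3,\qquad\tilde U_j=T_j\cap S_k\cap S_l.$$
Each $|\tilde U_j|$ is $\mathrm{Binomial}(N',1/4)$. By Hoeffding's inequality, all three sizes are at least $M$, except with probability $3e^{-N'/32}\le3e^{-z}$. When $|\tilde U_j|\ge M$, let $U_j$ be a uniform $M$-subset of $\tilde U_j$, and put $g_j=g_{U_j}$.

**Step 2: Comparisons on the common test set.** In the next three displays, the argument of $\Phi$ is restricted to $T_0$. Each inequality is violated with probability at most $e^{-z}$.

Given the arrangement and split $j$, the set $T_0$ contains each point of $T_j$ independently with probability $1/4$. Lemma 5.4 gives
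$$\Phi_{10\kappa}(\ell_{h_j}-\ell_{f_j})\ge\frac14\sum_{i\in T_j}\big(\ell_{h_j}(i)-\ell_{f_j}(i)\big)-40\kappa z. \tag{5.9}$$

Condition further on $|\tilde U_j|$ and $|T_0|$. Then $f_j$ is fixed, and $U_j,T_0$ are uniform disjoint subsets of $T_j$. Lemma 5.3 with $P=T_j$ and $\gamma\le9$ gives
$$\Phi_\kappa(\ell_{g_j}-\ell_{f_j})\le2N'\varepsilon(f_j)+72+28\kappa z. \tag{5.10}$$

Finally let $k\ne j$, and condition instead on all the coins and on the set $S_k$. Since the arrangement is uniform, $U_j$ is a uniform $M$-subset of $S_k$. Independently of it, $U_0$ and $T_0$ are uniform disjoint subsets of $[n]\setminus S_k$. Lemma 5.3 with $\Pi=\Pi_{S_k}$ and $\gamma\le1$ gives
$$\Phi_\kappa(\ell_{h_k}-\ell_{g_j})\le8+4\kappa z. \tag{5.11}$$

There are twelve inequalities in all. Together with the size condition, they hold with probability at least $1-15e^{-z}$.

**Step 3: Cancellation.** Work on this event. Let $w^j$ attain the maximum on the left of (5.9), and put $\Delta=\sum_j\|w^j-1\|^2$. For $\{j,k,l\}=\{1,2,3\}$, define
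$$w^{kj}=w^k+w^j-w^l.$$
These weights are symmetric in $k$ and $j$, and $\sum_{k\ne j}w^{kj}=2w^j$. Therefore
$$2\sum_j\langle w^j,\ell_{h_j}-\ell_{g_j}\rangle=\sum_j\sum_{k\ne j}\langle w^{kj},\ell_{h_k}-\ell_{g_j}\rangle.$$
Since $|\ell_{h_k}-\ell_{g_j}|\le1$, inequality (5.11) applies to arbitrary real weights. Also $\|w^{kj}-1\|^2\le3\Delta$. Hence
$$\sum_j\langle w^j,\ell_{h_j}-\ell_{g_j}\rangle\le24+12\kappa z+9\kappa\Delta.$$
By (5.10),
$$\sum_j\langle w^j,\ell_{g_j}-\ell_{f_j}\rangle\le2N'\sum_j\varepsilon(f_j)+216+84\kappa z+\kappa\Delta.$$
Add these two bounds and compare with the sum of (5.9) over $j$. The terms $10\kappa\Delta$ cancel, leaving
$$\sum_j\Big\{\sum_{i\in T_j}\big(\ell_{h_j}(i)-\ell_{f_j}(i)\big)-8N'\varepsilon(f_j)\Big\}\le3(320+288\kappa z).$$
So the three splits cannot all fail on this event. Thus $p^3\le15e^{-z}$, which proves (5.8).

**Step 4: The full test set.** Integrating (5.8) gives
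$$\mathbb E\exp\Big(\frac{\Gamma-320}{1728\kappa}\Big)\le4.$$
We may generate $(S,U_0,T)$ by first drawing $Z$, then drawing $T$ inside $Z$ and $S,U_0$ outside $Z$. By convexity of the loss,
$$N'\sup_f\big\{\mathcal L_u(\ell_{\hat f})-\mathcal L_u(\ell_f)-8\varepsilon(f)\big\}\le\mathbb E[\Gamma\mid Z].$$
By the inequalities of Jensen and Markov, the right side is at most $320+1728\kappa(x+\log4)$ with probability at least $1-e^{-x}$. This proves (4.1). ∎

## 6 Applications

In this section the labels lie in $[-1,1]$, and the loss is $(a-y)^2/4$. The bounds below are trivial when $N$ is less than an absolute constant, so we assume that $N$ is large.

We use the identity of Forster and Warmuth [6], together with its ridge form (see also [14]). Let $\mathbf H$ be a matrix indexed by $W$ that depends only on the features and has diagonal entries $h_i\in[0,1]$. Put $p_i=\sum_{j\ne i}\mathbf H_{ij}y_j$. Then
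$$\big(y_i-(1-h_i)p_i\big)^2-\big(y_i-(\mathbf Hy)_i\big)^2=(2h_i-h_i^2)(y_i^2-p_i^2)\le2h_i.$$
Clipping $(1-h_i)p_i$ to $[-1,1]$ therefore gives a LOO rule with
$$\sum_{i\in W}(A_W(i)-y_i)^2\le\|y-\mathbf Hy\|^2+2\operatorname{tr}\mathbf H. \tag{6.1}$$

### 6.1 Transductive Kernel Learning

Let $\mathbf K$ be the Gram matrix on the full sample of a kernel with Hilbert space $\mathcal H_K$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $\mathbf K/n$, and put $\Lambda_Q=\sum_{q>Q}\hat\lambda_q$.

**Theorem 6.1.** Let $\mathcal F$ be the ball of radius $\mu$ in $\mathcal H_K$. There is a learner such that, for every labeling and every $x>0$, with probability at least $1-2e^{-x}$,
$$\mathcal E(\hat f)\le C\left(\min_{0\le Q\le n}\Big\{\frac QN+\mu\sqrt{\frac{\Lambda_Q}N}\Big\}+\frac{1+x}N\right).$$

*Proof.* Fix the minimizing $Q$ and some $\lambda>0$. Write $\mathbf K=\mathbf K'+\mathbf K''$, where both parts are positive semidefinite, $\operatorname{rank}\mathbf K'\le Q$ and $\operatorname{tr}\mathbf K''=n\Lambda_Q$. Put $s_i=\min\{1,\mathbf K''_{ii}/\lambda\}$.

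In (6.1), take $\mathbf H=\psi(\mathbf K_W)$ with $\psi(z)=z/(z+\lambda)$. Optimality of ridge regression gives, for every $f\in\mathcal F$,
$$\|y-\mathbf Hy\|^2\le\sum_{i\in W}(f(\mathbf x_i)-y_i)^2+\lambda\mu^2.$$
Eigenvalue interlacing and concavity of $\psi$ give
$$\operatorname{tr}\mathbf H\le Q+\operatorname{tr}\psi(\mathbf K''_W)\le Q+\sum_{i\in W}s_i.$$
Thus the comparators with losses $\ell_f(i)+s_i/2$ have LOO regret $(\lambda\mu^2+2Q)/(4t)$ at size $t$. Apply Theorem 4.1 to them with $t=\lfloor N/256\rfloor$.

By (A.2), $\mathbb E\exp(\sum_{i\in Z}s_i)\le\exp(2u\Lambda_Q/\lambda)$. Hence $\mathcal L_u(s)\le2\Lambda_Q/\lambda+x/u$ with probability at least $1-e^{-x}$. On the two events,
$$\mathcal E(\hat f)\le C\big((Q+\lambda\mu^2+1+x)/N+\Lambda_Q/\lambda\big).$$
Take $\lambda=\sqrt{N\Lambda_Q}/\mu$ if $\Lambda_Q>0$, and $\lambda=\mu^{-2}$ otherwise. ∎

The kernel bounds of [17, 18] have the same spectral term. Their constants depend on the largest loss in the class, which can be of order $\mu^2\max_i\mathbf K_{ii}$. The constant in Theorem 6.1 is absolute. For linear regression, a dependence on the norm is known to be unavoidable for learners that must output a member of the class [11].

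### 6.2 Distribution-Free Linear Regression

**Theorem 6.2.** Let the features lie in $\mathbb R^d$. In each case below there is a learner that satisfies the stated bound with probability at least $1-e^{-x}$, for every $x>0$.

(a) For the class of all linear functions, on every full sample, $\mathcal E(\hat f)\le C(d+x)/N$.

(b) For the class of $s$-sparse linear functions, on every full sample, $\mathcal E(\hat f)\le C(s\log(ed/s)+x)/N$.

(c) From $m$ independent draws of any distribution with $|Y|\le1$,
$$\mathbb E_{X,Y}(\hat f(X)-Y)^2-\inf_{\theta\in\mathbb R^d}\mathbb E(\langle\theta,X\rangle-Y)^2\le C\,\frac{d+x}m.$$

*Proof.* (a) In (6.1), let $\mathbf H$ project onto the column space of the design on $W$. This gives LOO regret $d/(2t)$ at size $t$. Apply Theorem 4.1.

(b) In a set of size $2t+2$, reserve $t-1$ points. For each of the $\binom ds$ supports, the rule from (a) trained on the reserved points defines a predictor on the other $t+3$ points. Apply Lemma 5.2(b) on those points with uniform $\Pi$. To predict at $i$, average over the reserved sets that avoid $i$. By (5.1) with $\rho$ a point mass, the resulting rule has LOO regret at most $s/(2t)+(4+16\log\binom ds)/t$. Apply Theorem 4.1.

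(c) The rules of Lemma 5.2(a) need only the features in $W$. They can also be chosen Borel measurable, as follows. The function $\varphi_{\kappa_0}$ is constant on $(-\infty,-2\kappa_0]$. So each summand of $\Phi_{\kappa_0}$ is Lipschitz in the prediction and the label, uniformly in $f$. Rounding both to a grid of mesh $1/|W|$ changes (5.1) by an absolute constant and leaves finitely many rules. Choose the first valid one, noting that validity is a closed condition on the features. Averaging over orderings then makes the rules symmetric. The rounding adds at most $C/m$ to (4.2).

The predictor (5.4) is now a measurable function of the training sample and the query point. Draw $u$ further examples and condition on the unordered sample, so that (4.2) applies to each fixed $\theta$ of finite risk. Let $u\to\infty$ and use the law of large numbers. Finally, let the risk of $\theta$ decrease to the infimum. ∎

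The best earlier high-probability bound for (c) that we know is of order $(d\log(em/d)+x)/m$ [10]. That result allows a bounded conditional second moment of $Y$, whereas (c) assumes bounded $Y$. The order $d/m$ is minimax optimal even in expectation [13].

**Table 1.** Comparison with the closest earlier results, up to constants.

| Result | Requirement | Excess risk bound |
|---|---|---|
| [18], refining [17] | Bernstein condition, bounded class | fixed point $+\,x/N$ |
| [1], inductive | realizable LOO bound | $\varepsilon+x/m$ |
| [4], inductive | agnostic LOO bound, bounded loss | $\varepsilon+\sqrt{x/m}$, up to logarithms |
| Theorem 4.1 | agnostic LOO bound, Assumption 1 | $\varepsilon+(1+x)/N$ |

## 7 Conclusion

For bounded exp-concave losses, the minimax LOO regret is the optimal complexity term in transductive excess risk bounds. It can be attained with an additive confidence term for every class. The proof shows that LOO bounds survive reweighting, and then compares three random splits to handle the test oracle. Efficient versions of the learner and an extension to unbounded responses remain open.

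## Appendix A: Mathematical Tools

We use the chain rule, the data processing inequality, the bound $H^2\le\mathrm{KL}$, and the variational inequality
$$\mathbb E_QG\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^G. \tag{A.1}$$
If $T$ is a uniform $c$-subset of a finite set $R$ and $a_i\ge0$, Maclaurin's inequality gives (see also [7])
$$\mathbb E\prod_{i\in T}a_i\le\Big(\frac1{|R|}\sum_{i\in R}a_i\Big)^c. \tag{A.2}$$

**Lemma A.1.** Under Assumption 1, let $a$ minimize $\mathbb E_P\ell(\cdot,Y)$ over $\mathcal A$. Let $a'\in\mathcal A$, and put $G=\ell(a',Y)-\ell(a,Y)$. Then $\mathbb E_PG\ge\frac\eta3\mathbb E_PG^2$. Moreover, $-\mathbb E_QG\le\mathrm{KL}(Q\|P)/\eta$ for every law $Q$.

*Proof.* Exp-concavity gives
$$\ell((1-\tau)a+\tau a',Y)\le\ell(a,Y)-\eta^{-1}\log\big(1+\tau(e^{-\eta G}-1)\big).$$
Take expectations, use optimality of $a$, and let $\tau\downarrow0$. This gives $\mathbb E_Pe^{-\eta G}\le1$. The first claim follows from $e^{-z}\ge1-z+z^2/3$ on $[-1,1]$. The second follows from (A.1). ∎

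**Lemma A.2.** Let $T$ be a random $c$-subset of $R$ with law $Q$, and let $q$ be the law of a uniform element of $T$. Then $c\,\mathrm{KL}(q\|\mathrm{unif})\le\mathrm{KL}(Q\|\mathrm{unif})$.

*Proof.* Apply (A.1) to $G=\sum_{i\in T}\log(|R|q_i)$, and use (A.2). ∎
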